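\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\title{A Short Proof of the Optimal Solutions for Shifting the Checkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of shifting the checkers, $n\geq 1$ black checkers and $m\geq 1$ white checkers in a row change sides by slides and jumps into a single vacant position. We give a short proof that the minimum number of moves is $nm+n+m$, with backward moves and jumps over either color allowed. The lower bound rests on one observation: when the $i$th black checker and the $j$th white checker cross, exactly $i+j-1$ checkers are on their final side of the vacancy. The same observation yields the known explicit solution and the number of optimal solutions.
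\end{abstract}

\section{Introduction}

A good solution of a puzzle can often be found by playing. To prove it optimal is another matter, since the proof must cover all the moves that a sensible player would never try.

The game of shifting the checkers is an example. It is played on positions $1,\ldots,n+m+1$ in a row, where $n,m\geq 1$ throughout this paper. We write $b$ for a black checker, $w$ for a white checker and $O$ for the vacancy. The task is to transform
$$b^n\,O\,w^m \qquad\text{into}\qquad w^m\,O\,b^n .$$
A move is either a \emph{slide} of a neighboring checker into the vacancy, or a \emph{jump} of a checker over one other checker into the vacancy. Every checker may move in both directions and may jump over both colors. A solution is \emph{optimal} if it has the fewest moves.

The game is the old puzzle of toads and frogs, whose standard solution is classical \cite{Lucas,BC}. If only forward moves and jumps over the opposite color are allowed, the number of moves follows from counting the distance traveled. The difficulty under the full rules is the jump over a checker of the same color, which gains as much distance as two slides.

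Two earlier papers deal with these jumps. For $n=m$, Bradley and Thomas \cite{BT} prove the lower bound by an averaging argument. They follow the events seen by each checker, and pair every forward jump over the same color with an earlier or a later backward move. Wang, Wang, Wu and Zhu \cite{WWWZ} treat general $n$ and $m$. They list twelve kinds of moves, exclude jumps over the same color by a replacement argument, which they sketch for one case, and then count two kinds of inversions. They also give an optimal algorithm, a formula for its moves, and the number of optimal solutions.

We prove the four theorems of \cite{WWWZ} from the beginning. Our lower bound needs no pairing, replacement or exclusion of moves. Two of its ingredients are borrowed. Both papers count the $nm$ crossings of black and white checkers. The \emph{level} used below is $n+m$ minus the number of vacant inversions of \cite{WWWZ}, where it is also noted that crossings preserve this number. The step that we believe to be new is to compute the level at which each crossing takes place. This shows that no level can be missed, so it does not matter how much a single move can gain.

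The paper is arranged as follows. Section 2 contains the whole proof of the lower bound, and Section 3 shows that the classical solution attains it. Section 4 gives a formula for each move of this solution. Section 5 counts the optimal solutions, and Section 6 contains some remarks.

\section{A Counting Argument for the Lower Bound}

The \emph{color word} of a state is obtained by deleting $O$. A jump over a checker of the opposite color is called a \emph{crossing}. A crossing exchanges two adjacent unequal letters of the color word, and every other move leaves this word unchanged.

In every state, name the black checkers $b_1,\ldots,b_n$ from right to left and the white checkers $w_1,\ldots,w_m$ from left to right. The names refer to the current order, so they are reassigned after a jump over the same color. Thus the relative order of $b_i$ and $w_j$ changes only at a crossing of $b_i$ and $w_j$.

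The \emph{level} of a state is the number of black checkers to the right of $O$ plus the number of white checkers to the left of $O$. The initial state has level $0$ and the final state has level $n+m$.

\begin{lemma}\label{le1}
Immediately before and immediately after a crossing of $b_i$ and $w_j$, the level is $i+j-1$.
\end{lemma}
\begin{pf}
In both states $b_i$, $w_j$ and $O$ fill three consecutive positions, with $O$ at one end. There are $i-1$ black checkers to the right of these positions and $j-1$ white checkers to their left. Since $b_i$ and $w_j$ are on the same side of $O$, exactly one of them is counted. The level is $(i-1)+(j-1)+1$.
\end{pf}

\begin{theo}\label{th1}
For $n,m\geq 1$, every solution has at least $nm+n+m$ moves.
\end{theo}
\begin{pf}
Each $b_i$ starts to the left of each $w_j$ and ends to its right, so all $nm$ pairs must cross. By Lemma~\ref{le1}, the solution visits every level of the form $i+j-1$, that is, each of $1,\ldots,n+m-1$. It also visits the levels $0$ and $n+m$. Hence at least $n+m$ moves change the level. By Lemma~\ref{le1} again, none of these moves is a crossing.
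\end{pf}

\section{A Linear Time Sweeping Algorithm}

Lemma~\ref{le1} suggests making all the crossings of one level and then sliding to the next level. This gives the classical solution, which is also the one in \cite{BT,WWWZ}. Reflecting the row and exchanging the colors exchanges $n$ and $m$, so from now on we take $n\geq m$.

For $0\leq k\leq n+m$, let $c_k$ be the number of pairs $(b_i,w_j)$ with $i+j-1=k$, so that $\sum_k c_k=nm$. The following table gives $c_k$ and defines two words $P_k$ and $Q_k$.
$$
\begin{array}{c|c|c|c}
 & c_k & P_k & Q_k\\ \hline
0\leq k\leq m & k & b^{n-k} & w^{m-k}\\
m\leq k\leq n & m & b^{n-k} & b^{k-m}\\
n\leq k\leq n+m & n+m-k & w^{k-n} & b^{k-m}
\end{array}
$$
By repeating the jump $Obw\to wbO$, or the jump $bwO\to Owb$, exactly $c_k$ times, we obtain the two \emph{sweeps of level $k$}:
$$
\begin{array}{ll}
\text{right sweep:} & P_k\,O\,(bw)^{c_k}\,Q_k\ \longrightarrow\ P_k\,(wb)^{c_k}\,O\,Q_k,\\[2pt]
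\text{left sweep:} & P_k\,(bw)^{c_k}\,O\,Q_k\ \longrightarrow\ P_k\,O\,(wb)^{c_k}\,Q_k.
\end{array}
$$
Both change the color word from $A_k=P_k(bw)^{c_k}Q_k$ to $B_k=P_k(wb)^{c_k}Q_k$. The right sweep takes the vacancy from $l_k$ to $r_k$, and the left sweep takes it from $r_k$ to $l_k$, where
\begin{equation}\label{ends}
l_k=1+|n-k|,\qquad r_k=l_k+2c_k=n+m+1-|m-k|.
\end{equation}
The sweeps of levels $0$ and $n+m$ have no moves. They consist of the initial state and the final state, respectively.

\begin{lemma}\label{le2}
For $0\leq k<n+m$ we have $B_k=A_{k+1}$, and one slide leads from the end of either sweep of level $k$ to the start of the opposite sweep of level $k+1$.
\end{lemma}
\begin{pf}
After common letters are canceled at both ends, the equation $B_k=A_{k+1}$ reads
$$b(wb)^kw=(bw)^{k+1},\qquad b(wb)^m=(bw)^mb,\qquad (wb)^{c_k}=w(bw)^{c_k-1}b$$
for $k<m$, for $m\leq k<n$ and for $k\geq n$, respectively. All three are identities. Two states with the same color word differ by a slide exactly when their vacant positions are adjacent, and (\ref{ends}) gives $|l_{k+1}-l_k|=|r_{k+1}-r_k|=1$.
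\end{pf}

We may therefore sweep the levels in alternating directions. The algorithm below outputs the vacant position after each move, which is also the position from which the checker was moved. The parameter $d$ is $1$ if level $1$ is swept to the right, and $-1$ otherwise.

\begin{center}
\fbox{\begin{tabular}{ll}
\textsc{Sweep}$(n,m,d)$ & \\
\textbf{for} $k\gets 1$ \textbf{to} $n+m$ \textbf{do} & \\
\qquad \textbf{if} $d=1$ \textbf{then} $x\gets l_k$ \textbf{else} $x\gets r_k$ & \\
\qquad output $x$ & (one slide)\\
\qquad \textbf{for} $s\gets 1$ \textbf{to} $c_k$ \textbf{do} output $x+2ds$ & ($c_k$ jumps)\\
\qquad $d\gets -d$ &
\end{tabular}}
\end{center}

By Lemma~\ref{le2} the moves are legal and reach the final state. There are $n+m$ slides and $\sum_k c_k=nm$ jumps. Together with Theorem~\ref{th1}, this proves the main result.

\begin{theo}\label{th2}
For all $n,m\geq 1$, the minimum number of moves is $nm+n+m$. For $n\geq m$ and $d=\pm1$, the algorithm \textsc{Sweep}$(n,m,d)$ generates an optimal solution with $O(1)$ arithmetic operations per move.
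\end{theo}

Table~\ref{tab} shows an example.

\begin{table}[ht]
\caption{The 11 moves for $n=3$, $m=2$ and $d=1$}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
\textit{Level} & \textit{Start of sweep} & \textit{End of sweep} & \textit{Output}\\ \hline
0 & $bbbOww$ & $bbbOww$ & \\
1 & $bbObww$ & $bbwbOw$ & $3,5$\\
2 & $bbwbwO$ & $bOwbwb$ & $6,4,2$\\
3 & $Obwbwb$ & $wbwbOb$ & $1,3,5$\\
4 & $wbwObb$ & $wOwbbb$ & $4,2$\\
5 & $wwObbb$ & $wwObbb$ & $3$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{The Explicit Form of the Solutions}

Let $N=nm+n+m$, and let $x_t$ be the vacant position after move $t$ of the algorithm. The slide into level $k$ is move number $T_k=\sum_{h=0}^{k-1}(c_h+1)$. Summing the values in the table of Section 3, and counting back from $T_{n+m}=N$ in the last range, we get
\begin{equation}\label{times}
T_k=\begin{cases}
k(k+1)/2 & 0\leq k\leq m,\\
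T_m+(k-m)(m+1) & m\leq k\leq n,\\
N-(n+m-k)(n+m-k+3)/2 & n\leq k\leq n+m.
\end{cases}
\end{equation}
Move $t$ belongs to the largest $k$ with $T_k\leq t$. Solving this inequality gives
\begin{equation}\label{level}
k=\begin{cases}
\left\lfloor (\sqrt{8t+1}-1)/2\right\rfloor & 1\leq t<T_m,\\[2pt]
m+\left\lfloor (t-T_m)/(m+1)\right\rfloor & T_m\leq t<T_n,\\[2pt]
n+m-\left\lceil (\sqrt{8(N-t)+9}-3)/2\right\rceil & T_n\leq t\leq N.
\end{cases}
\end{equation}
The sweep of level $k$ has direction $(-1)^{k-1}d$. It starts $c_k$ positions before its midpoint $l_k+c_k$, and after move $t$ it has made $t-T_k$ jumps. This proves the following formula.

\begin{theo}\label{th3}
Let $n\geq m\geq 1$ and $d=\pm1$. The optimal solution generated by \textsc{Sweep}$(n,m,d)$ is
$$x_t=1+|n-k|+c_k-(-1)^k d\,\bigl(2(t-T_k)-c_k\bigr),\qquad 1\leq t\leq N,$$
where $k$ is given by (\ref{level}), $T_k$ is given by (\ref{times}), and $c_k=\min(k,m,n+m-k)$. Each move can thus be computed with $O(1)$ arithmetic operations, square roots and roundings.
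\end{theo}

The three branches in Theorem 3 of \cite{WWWZ} correspond to $k=\alpha$, $k=m+\beta$ and $k=n+\gamma$ in the notation used there, with $x_{s_2}$ in the last branch read as $x_{s_1+s_2}$.

\section{The Enumeration of Optimal Solutions}

The optimal solutions are found from the case of equality in Theorem~\ref{th1}.

\begin{lemma}\label{le3}
Every optimal solution consists of one sweep of each level $0,1,\ldots,n+m$, in this order, with one slide between consecutive sweeps.
\end{lemma}
\begin{pf}
Equality in the proof of Theorem~\ref{th1} means that each pair $(b_i,w_j)$ crosses exactly once, and that each of the other $n+m$ moves leads to a new level. So each level is occupied during one unbroken period, in which all moves are crossings.

The checker $w_1$ must cross $b_1,\ldots,b_n$ in this order, and $b_n$ must then cross $w_2,\ldots,w_m$ in this order. These crossings have levels $1,2,\ldots,n+m-1$. Hence the periods come in increasing order of level. A jump changes the level by $0$ or $\pm2$, so consecutive periods are joined by a slide.

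Period $1$ begins with the color word $B_0=A_1$. Suppose that period $k$ begins with $A_k$, where $1\leq k<n+m$. The state $P_kO(bw)^{c_k}Q_k$ has level $k$, by the definition of $P_k$. Lemma~\ref{le1}, applied along the right sweep, shows that the $c_k$ displayed blocks $bw$ are the $c_k$ pairs with $i+j-1=k$. The period therefore consists of one crossing of each block. The crossing of the leftmost block moves the vacancy to or from $l_k$, and that of the rightmost block moves it to or from $r_k$. These positions are $2c_k$ apart and there are only $c_k$ jumps, so the vacancy goes straight from one to the other. Thus the period is a sweep. It ends with the color word $B_k=A_{k+1}$, and the lemma follows by induction.
\end{pf}

It remains to choose the directions of the sweeps of levels $1,\ldots,n+m-1$ so that each sweep ends next to the position where the following one starts. Every such choice gives a solution with $nm+n+m$ moves, and different choices give different solutions. The first and last slides are always possible, since $l_0=r_0$ and $l_{n+m}=r_{n+m}$. Opposite directions can always follow each other by Lemma~\ref{le2}.

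\begin{lemma}\label{le4}
Let $1\leq k\leq n+m-2$. The right sweeps of levels $k$ and $k+1$ cannot be joined by a slide. The left sweeps can be joined by a slide if and only if $m=1$.
\end{lemma}
\begin{pf}
We have $c_k\geq 1$. By (\ref{ends}), the distances that the vacancy must cover in the two cases are
$$
r_k-l_{k+1}=\begin{cases}2c_k+1 & k<n,\\ 2c_k-1 & k\geq n,\end{cases}
\qquad\qquad
r_{k+1}-l_k=\begin{cases}2c_k+1 & k<m,\\ 2c_k-1 & k\geq m.\end{cases}
$$
For $k\geq n$ we have $c_k=n+m-k\geq 2$, so the first distance is never $1$. The second is $1$ exactly when $k\geq m$ and $\min(m,n+m-k)=1$, that is, when $m=1$.
\end{pf}

For $m>1$ the directions must alternate, which leaves two choices. For $m=1$ they form any word of length $n$ in the letters $L$ (left) and $R$ (right) with no two consecutive letters $R$. For $n\geq 2$ such a word begins with $L$ or $RL$, so the number $a_n$ of these words satisfies $a_n=a_{n-1}+a_{n-2}$, with $a_0=1$ and $a_1=2$. We have proved the following.

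\begin{theo}\label{th4}
For $n\geq m>1$ there are exactly two optimal solutions, those of Theorem~\ref{th3}. For $n\geq m=1$ there are exactly $F_{n+2}$, where $F_1=F_2=1,\ F_3=2,\ldots$ are the Fibonacci numbers.
\end{theo}

\section{Concluding Remarks}

The number $nm+n+m$ counts one move for each pair of opposite colors and one move for each level after the first. A jump over the same color does pass over a level, but some pair can cross only at that level, so the solution must visit it at another time. This is where both colors are needed: for $n=2$ and $m=0$, the single jump $bbO\to Obb$ would beat the bound.

\begin{thebibliography}{9}

\bibitem{BC}
W. W. Rouse Ball and H. S. M. Coxeter, Mathematical Recreations and Essays, 13th edition, Dover, 1987.

\bibitem{BT}
D. M. Bradley and H. Thomas, Peg jumping for fun and profit, arXiv:math/0411275, 2004.

\bibitem{Lucas}
\'E. Lucas, R\'ecr\'eations Math\'ematiques, vol. II, Gauthier-Villars, Paris, 1883.

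\bibitem{WWWZ}
L. Wang, X. Wang, Y. Wu and D. Zhu, Complete solutions for a combinatorial puzzle in linear time, arXiv:1307.4543, 2013. Journal version: D. Zhu, Y. Wu, L. Wang and X. Wang, Complete solutions for a combinatorial puzzle in linear time and its computer implementation, Applied Mathematics \& Information Sciences, vol. 9, no. 2, Article 34, 2015. Our references are to the arXiv version.

\end{thebibliography}
\end{document}
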